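# A Short Proof of the Closed Form of the Graph Minimum Mean Factor Distance and Its Application to Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum mean factor distance (MMFD) of Fan (2025) compares two graphs through a minimization over orthogonal matrices. Its main theorem says that the minimum has a closed form and defines a pseudo-metric. We prove both statements, in full generality, from one identity and one reflection. The proof needs neither the orthogonal Procrustes theorem nor a separate alignment argument for the triangle inequality. We also give short proofs of stronger versions of the robustness and low-rank bounds for MMFD. In particular, robustness holds without a singular value gap and for perturbations of any size.

## 1. Introduction

Graphs describe objects such as molecules and social networks through their pairwise relations. To cluster a collection of graphs, one needs a distance that ignores the numbering of the nodes, accepts graphs of different sizes, and is cheap to evaluate. Common ways of comparing graphs include edit distances (Bunke, 1997), graph kernels (Shervashidze et al., 2011), and the Gromov–Wasserstein distance (Mémoli, 2011).

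MMFD (Fan, 2025) is a recent alternative. It turns each graph into a point cloud and measures how close an orthogonal map can bring the two centroids. Fan derived a closed form (Theorem 2.4 there) by converting the objective to a matrix inner product, applying the Procrustes theorem of Schönemann (1966), and evaluating the resulting sum of singular values by a rank-one argument. The pseudo-metric property (Theorem 2.2 there) was proved separately by composing optimal alignments. We call these two statements the main theorem. We know of no other published proof of it.

Distances between orbits of a group have also been studied in their own right. It is classical that the orbits of the orthogonal group on vectors are concentric spheres, whose distance is the difference of their radii. For instance, this can be read from Example 4 and Lemma 2(f) of Cahill et al. (2022). We claim no novelty for this fact or for the reflection used to prove it (Householder, 1958). The simplification lies in applying it directly to the two centroids, and we include its proof.

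The stability of MMFD depends on the matrix absolute value, which is not Lipschitz in operator norm uniformly in the dimension (Kato, 1973). Fan's analysis follows individual singular vectors and therefore needs gaps between singular values. Operator theory has tools that avoid gaps, including operator Hölder estimates (Aleksandrov & Peller, 2010) and the passage from operator bounds to quadratic form bounds (Reed & Simon, 1975, Section X.2). We use an elementary version of the latter.

This work makes the following contributions.

- We give a self-contained proof of the main theorem in a few lines (Appendix A.1).
- We prove a gap-free robustness bound with the best possible constant.
- We bound the low-rank error using only the first discarded singular value of each graph.

Table 1 compares the ingredients of the proofs.

| Result | Fan (2025) | This work |
|---|---|---|
| Closed form | Matrix reformulation, Procrustes theorem via SVD, rank-one singular value calculation | One identity, one reflection |
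| Pseudo-metric | Composition of optimal alignments | Read off from the closed form |
| Robustness | Weyl's inequality, a Davis–Kahan theorem | One eigenvector argument |
| Low-rank error | Two singular value inequalities, nuclear norm estimates | Parseval's identity |

Table 1: Ingredients of the proofs of the four theorems on MMFD.

## 2. Methodology

### 2.1. Motivation

The Procrustes theorem aligns many pairs of vectors at once, whereas MMFD aligns a single pair. An orthogonal map cannot change the length of a vector, but it can give the vector any direction. The best alignment therefore makes the two centroids point the same way and leaves only the difference of their lengths. These lengths are determined by the Gram matrices of the point clouds.

### 2.2. PSD Matrices and Their Factors

Let $G$ be an undirected graph on $n\ge1$ nodes with self-looped, possibly weighted, adjacency matrix $\mathbf A$. We use only that $\mathbf A$ is real and symmetric. Given an orthonormal eigendecomposition $\mathbf A=\sum_j\lambda_j\mathbf v_j\mathbf v_j^\top$, let

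$$|\mathbf A|:=(\mathbf A^\top\mathbf A)^{1/2}=\sum_j|\lambda_j|\,\mathbf v_j\mathbf v_j^\top. \tag{1}$$

This is the positive semi-definite (PSD) matrix denoted $\boldsymbol{\mathcal A}^\phi$ by Fan (2025). A *factor* of $G$ is any $\mathbf\Phi\in\mathbb R^{M\times n}$, $M\ge1$, with $\mathbf\Phi^\top\mathbf\Phi=|\mathbf A|$. Appending zero rows gives any two factors the same $M$.

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We also set

$$g(G):=\frac1n\sqrt{\mathbf 1^\top|\mathbf A|\mathbf 1}=\frac1n\sqrt{\sum_{uv}[\boldsymbol{\mathcal A}^\phi]_{uv}}. \tag{2}$$

Fan uses this scalar for clustering and visualization once the closed form is established. Here it is the starting point of every proof.

### 2.3. Basic MMFD

**Definition 2.1** (MMFD; Fan, 2025). Let $\mathbf\Phi_i\in\mathbb R^{M\times n_i}$ be a factor of $G_i$ and let $\boldsymbol\mu_i=\mathbf\Phi_i\mathbf 1/n_i$ be the mean of its columns, $i=1,2$. With $\mathcal R=\{\mathbf R\in\mathbb R^{M\times M}:\mathbf R^\top\mathbf R=\mathbf I\}$, define

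$$\mathrm{MMFD}(G_1,G_2)=\min_{\mathbf R\in\mathcal R}\|\boldsymbol\mu_1-\mathbf R\boldsymbol\mu_2\|. \tag{3}$$

The main theorem is as follows.

**Theorem 2.2** (Closed form and pseudo-metric; Fan, 2025).

*(a) For graphs of any sizes and any choice of factors, the minimum in (3) is attained and*

$$\mathrm{MMFD}(G_1,G_2)=|g(G_1)-g(G_2)|. \tag{4}$$

*(b) On the set of all undirected graphs, MMFD is nonnegative and symmetric, satisfies $\mathrm{MMFD}(G,G)=0$, and obeys the triangle inequality.*

For regular graphs, $g$ can be found without an eigendecomposition. The next statement extends Proposition 2.3 of Fan (2025).

**Proposition 2.3.** *If every row of $\mathbf A$ sums to $r$, then $g(G)=\sqrt{|r|/n}$. In particular, any two complete graphs are at distance zero.*

By (4), the effect of a perturbation can be studied one graph at a time.

**Theorem 2.4** (Robustness). *Let $G_i'$ have adjacency matrix $\mathbf A_i+\mathbf\Delta_i$, $i=1,2$. Then*

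$$\big|\mathrm{MMFD}(G_1',G_2')-\mathrm{MMFD}(G_1,G_2)\big|\le\sqrt{\frac{\sigma_1(\mathbf\Delta_1)}{n_1}}+\sqrt{\frac{\sigma_1(\mathbf\Delta_2)}{n_2}}. \tag{5}$$

Theorem 2.5 of Fan (2025) assumes $n_1=n_2=n$ and $\sigma_1(\mathbf\Delta_i)\le\sigma_1(\mathbf A_i)/2$, and states the bound

$$\frac5{\sqrt n}\Big(\sum_{i=1}^2\frac{\sigma_1(\mathbf A_i)}{\delta_i}\,\sigma_1(\mathbf\Delta_i)\Big)^{1/2},\qquad \delta_i=\min_{j\ne k}|\sigma_j(\mathbf A_i)-\sigma_k(\mathbf A_i)|. \tag{6}$$

This is meaningful only when $\delta_i>0$, and then $\sigma_1(\mathbf A_i)/\delta_i\ge1$. Since $\sqrt s+\sqrt t\le\sqrt{2(s+t)}$, (5) implies (6) with $\sqrt2$ in place of $5$.

Our proof also avoids a gap in the original one. The last step of equation (45) there uses $\sum_{uv}|E_{uv}|\le\sqrt n\,\|\mathbf E\|_F$, which fails for $\mathbf E=\mathbf 1\mathbf 1^\top$ when $n>1$. Theorem 2.4 shows that the stated bound is nevertheless true.

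### 2.4. Low-Rank MMFD

Fix a singular value decomposition (SVD) of each adjacency matrix, with right singular vectors $\mathbf v_j$. Let $g_d(G)$ be given by (2) with $|\mathbf A|$ replaced by $\sum_{j\le \min(d,n)}\sigma_j(\mathbf A)\mathbf v_j\mathbf v_j^\top$. Fan's low-rank distance is

$$\mathrm{MMFD_{LR}}(G_1,G_2)=|g_d(G_1)-g_d(G_2)|.$$

As in Fan's error analysis, the truncation is taken to be exact.

**Theorem 2.5** (Low-rank error). *With the convention $\sigma_j(\mathbf A_i)=0$ for $j>n_i$,*

$$\big|\mathrm{MMFD_{LR}}(G_1,G_2)-\mathrm{MMFD}(G_1,G_2)\big|\le\max_{i=1,2}\sqrt{\frac{\sigma_{d+1}(\mathbf A_i)}{n_i}}. \tag{7}$$

For $n_1=n_2=n$, Theorem 2.6 of Fan (2025) gives the bound

$$n^{-1/2}\Big(\sum_{j>d}\big(\sigma_j(\mathbf A_1)+\sigma_j(\mathbf A_2)\big)+c\Big)^{1/2},$$

where $c\ge0$ is an explicit cross term. The sum contains both $\sigma_{d+1}(\mathbf A_1)$ and $\sigma_{d+1}(\mathbf A_2)$, so (7) implies that result.

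## 3. Examples

The following examples are computed directly from Proposition 2.3.

**Cycles.** The self-looped cycle $C_n$ has $g(C_n)=\sqrt{3/n}$. To four decimals, the distances for the pairs $(C_4,C_5)$, $(C_4,C_6)$, and $(C_5,C_6)$ are $0.0914$, $0.1589$, and $0.0675$. These agree with the values among the first three graphs in Table 2 of Fan (2025). Two disjoint triangles have the same $g$ as $C_6$, so MMFD is not a metric even on graphs of a fixed size.

**Sharpness of (5).** Take $n\ge2$ nodes, let $\mathbf A_1=\mathbf I$, and let $G_1'$, $G_2$, and $G_2'$ be complete. Then $\sigma_1(\mathbf\Delta_1)=n-1$ and $\mathbf\Delta_2=\mathbf 0$. The left side of (5) is $1-1/\sqrt n$ and the right side is $\sqrt{1-1/n}$. Their ratio tends to $1$. Hence the right side cannot be multiplied by an absolute constant smaller than $1$, even for unweighted graphs.

## 4. Conclusion

MMFD is the distance between two concentric spheres of radii $g(G_1)$ and $g(G_2)$. This gives its closed form and its pseudo-metric property together, and it reduces the error analysis to estimates on one number per graph.

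The argument is limited to the alignment of a single pair of vectors. It does not give a closed form for Fan's kernelized extension MFD, which aligns whole point clouds.

## A. Proofs of the Theorems

### A.1. Proof for Theorem 2.2

*Proof.* Put $g_i=g(G_i)$. Since $\|\boldsymbol\mu_i\|^2=\mathbf 1^\top\mathbf\Phi_i^\top\mathbf\Phi_i\mathbf 1/n_i^2=g_i^2$, we can write $\boldsymbol\mu_i=g_i\mathbf u_i$ with $\mathbf u_i$ a unit vector (arbitrary if $g_i=0$). For every $\mathbf R\in\mathcal R$,

$$\|\boldsymbol\mu_1-\mathbf R\boldsymbol\mu_2\|^2=(g_1-g_2)^2+g_1g_2\,\|\mathbf u_1-\mathbf R\mathbf u_2\|^2, \tag{8}$$

because both sides equal $g_1^2+g_2^2-2g_1g_2\,\mathbf u_1^\top\mathbf R\mathbf u_2$.

The last term of (8) is nonnegative, and it vanishes if $\mathbf R\mathbf u_2=\mathbf u_1$. To achieve this, put $\mathbf w=\mathbf u_2-\mathbf u_1$. If $\mathbf w=\mathbf 0$, take $\mathbf R=\mathbf I$. Otherwise take the reflection $\mathbf R=\mathbf I-2\mathbf w\mathbf w^\top/\|\mathbf w\|^2$. It satisfies $\mathbf R^\top\mathbf R=\mathbf R^2=\mathbf I$, and $\|\mathbf w\|^2=2\mathbf w^\top\mathbf u_2$ gives $\mathbf R\mathbf u_2=\mathbf u_2-\mathbf w=\mathbf u_1$. This proves (a).

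By (a), each property in (b) is inherited from the distance $|s-t|$ on the real line. □

### A.2. Proof for Proposition 2.3

*Proof.* If $\mathbf A\mathbf 1=r\mathbf 1$, then $|\mathbf A|\mathbf 1=|r|\mathbf 1$ by (1), so $g(G)^2=|r|/n$. A self-looped complete graph has $r=n$ and hence $g=1$. Now apply (4). □

### A.3. Proof for Theorem 2.4

We use the following lemma. Its proof adapts the standard eigenvector argument for the monotonicity of the matrix square root, a result of Löwner (1934); see Bhatia (1997, Chapter V). For symmetric matrices and with an unspecified constant, the inequality also follows from Aleksandrov & Peller (2010). Neither result is assumed below.

**Lemma A.1.** *Let $\mathbf A,\mathbf B\in\mathbb R^{n\times n}$, write $|\mathbf X|=(\mathbf X^\top\mathbf X)^{1/2}$, and put $\varepsilon=\sigma_1(\mathbf B-\mathbf A)$. For every unit vector $\mathbf x$,*

$$\Big|\sqrt{\mathbf x^\top|\mathbf B|\mathbf x}-\sqrt{\mathbf x^\top|\mathbf A|\mathbf x}\Big|\le\sqrt\varepsilon.$$

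*Proof.* Note that $\||\mathbf X|\mathbf v\|=\|\mathbf X\mathbf v\|$ for all $\mathbf X$ and $\mathbf v$. Also, if $\mathbf P$ is PSD, $t\ge0$, and $\|\mathbf v\|=1$, expanding the square gives

$$\|(\mathbf P+t\mathbf I)\mathbf v\|^2\ge\|\mathbf P\mathbf v\|^2+t^2. \tag{9}$$

Fix $p,q>0$ with $p+q=1$, and consider the PSD matrix $\mathbf C=|\mathbf A|/p+(\varepsilon/q)\mathbf I$. For a unit vector $\mathbf v$, (9) gives $\|\mathbf A\mathbf v\|\le p\|\mathbf C\mathbf v\|$ and $\varepsilon\le q\|\mathbf C\mathbf v\|$. Thus

$$\|\mathbf B\mathbf v\|\le\|\mathbf A\mathbf v\|+\varepsilon\le\|\mathbf C\mathbf v\|. \tag{10}$$

If $|\mathbf B|-\mathbf C$ had a unit eigenvector $\mathbf v$ with eigenvalue $t>0$, then (9) would give $\|\mathbf B\mathbf v\|=\|(\mathbf C+t\mathbf I)\mathbf v\|>\|\mathbf C\mathbf v\|$, contradicting (10). So the symmetric matrix $\mathbf C-|\mathbf B|$ is PSD, and

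$$\mathbf x^\top|\mathbf B|\mathbf x\le\frac{\mathbf x^\top|\mathbf A|\mathbf x}{p}+\frac\varepsilon q.$$

Take any $a>\sqrt{\mathbf x^\top|\mathbf A|\mathbf x}$ and $b>\sqrt\varepsilon$. With $p=a/(a+b)$ and $q=b/(a+b)$, the right side is at most $(a+b)^2$. Letting $a$ and $b$ decrease to their lower limits yields $\sqrt{\mathbf x^\top|\mathbf B|\mathbf x}\le\sqrt{\mathbf x^\top|\mathbf A|\mathbf x}+\sqrt\varepsilon$. Exchanging $\mathbf A$ and $\mathbf B$ finishes the proof. □

*Proof of Theorem 2.4.* Lemma A.1 with $\mathbf x=\mathbf 1/\sqrt{n_i}$ gives $|g(G_i')-g(G_i)|\le\sqrt{\sigma_1(\mathbf\Delta_i)/n_i}$. By (4) and the triangle inequality on the real line, the left side of (5) is at most $\sum_{i=1}^2|g(G_i')-g(G_i)|$. □

### A.4. Proof for Theorem 2.5

*Proof.* For a graph on $n$ nodes, we have $|\mathbf A|=\sum_j\sigma_j(\mathbf A)\mathbf v_j\mathbf v_j^\top$, and Parseval's identity gives $\sum_j(\mathbf v_j^\top\mathbf 1)^2=n$. Hence

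$$0\le g(G)^2-g_d(G)^2=\frac1{n^2}\sum_{j=d+1}^n\sigma_j(\mathbf A)(\mathbf v_j^\top\mathbf 1)^2\le\frac{\sigma_{d+1}(\mathbf A)}n.$$

Since $(s-t)^2\le s^2-t^2$ for $s\ge t\ge0$, the error $e_i=g(G_i)-g_d(G_i)$ lies between $0$ and $\sqrt{\sigma_{d+1}(\mathbf A_i)/n_i}$. By (4), the left side of (7) is at most $|e_1-e_2|\le\max(e_1,e_2)$. □
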